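# When Anticipation Destroys Convergence in Identical Interest Games

Claude

*Autonomous unpublished manuscript*

**Abstract**— Replicator dynamics converge in every identical interest game. We ask whether this property survives "derivative action", in which players respond to an extrapolation of their opponents' strategies. With two players it does: for all positive gains, every interior trajectory converges to a Nash equilibrium. With three players it does not: for all positive gains, some 2×2×2 identical interest game has a periodic orbit. We then let the players share any stable, finite dimensional linear filter with unit static gain. Interior trajectories converge in all identical interest games if and only if the filter has nonnegative feedthrough and a convex impulse response. Every other filter, including every filter that looks ahead, produces an exponentially stable limit cycle on an open set of games with sufficiently many players. For derivative action, convergence is restored if players extrapolate rewards instead of strategies, or if the extrapolated strategies remain in the simplex.

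## I. ANTICIPATION AND COMMON INTERESTS

In an identical interest game, all players receive the same reward. These games are the standard example of successful learning. Replicator dynamics increase the common reward, which is a form of Fisher's fundamental theorem, and strategies settle at an equilibrium [6], [11].

Anticipatory learning was designed for games in which learning fails. Building on [16], Arslan and Shamma [4] let each player respond to a short term forecast of the other players' strategies. They determined when this makes a mixed Nash equilibrium *locally* stable, and left global behavior open. However, a player who does not know the rewards of others cannot tell in advance whether anticipation is needed. It is therefore natural to ask whether anticipation is harmless in the games where learning already worked.

The global results that we know of rely on concavity or a related sign condition. Passivity arguments treat anticipation in affine contractive potential games [5], [15]. Counterclockwise dissipativity treats potential games with negative imaginary payoff modifications [12]. The closest work is that of Jeng and Martins [7], which covers a broad class of learning rules but requires the anticipated part of the potential to be strictly concave. For filters acting on rewards, passivity also governs local stability in contractive games [1], [2]. In discrete time, optimistic methods have been analyzed in potential games for small step sizes [3]. The common reward of a finite game is affine in each player's strategy, so it is not concave once players interact.

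This paper answers the question for replicator dynamics, without concavity.

- Derivative action always converges if interactions are pairwise. It also converges if the forecasts remain probability vectors, or if rewards are forecast instead of strategies (Theorem 2).
- For all positive gains, it has a periodic orbit in some game with three players and two actions each (Theorem 3).
- No better linear forecast of strategies avoids the problem. Among the filters defined in Section II, those that always converge are exactly the averages of the past with convex weights (Theorem 1). Every other filter creates a robust attracting cycle in a game with many players (Theorem 4).

Several of the tools are borrowed. The Lyapunov functionals are relative entropy versions of the one used by Levin and Nohel [9] for delay equations with convex kernels. A Bregman divergence also appears in [7], where it is generated by the game rather than by the learning rule. The Łojasiewicz inequality [10] has been applied before to equations with memory, e.g., in [19]. Our convexity condition is a form of the sign condition on multipliers for monotone nonlinearities [18], [20], whose failure has been used to construct oscillating Lur'e systems [8]. The main difficulty here is to obtain an *attracting* oscillation when no player's reward vector may depend on that player's own strategy.

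Section II defines the models. Section III proves the convergence results. Sections IV and V construct the counterexamples. Section VI treats single populations, and Section VII concludes.

## II. MODELS OF LEARNING

There are $m$ players, each with finitely many actions. The strategy profile $x=(x^1,\dots,x^m)$ lies in a product of simplices $X$. The common reward $\Phi(x)$ is a polynomial that is affine in each $x^i$. The reward vector of player $i$ is $\nabla_i\Phi(x)$, up to a constant added to all entries. Exact potential games generate the same dynamics, with $\Phi$ the potential.

All trajectories start in the interior of $X$. We write $x^i_a=e^{z^i_a}/\sum_b e^{z^i_b}$, so that

$$\dot x^i_a=x^i_a\big(\dot z^i_a-\langle x^i,\dot z^i\rangle\big).$$

Standard replicator dynamics are $\dot z=\nabla\Phi(x)$.

*Derivative Action:* For $\gamma,\lambda>0$, the model of [4] is

$$\dot z=\nabla\Phi(w),\qquad w=x+\gamma\dot v,\qquad \dot v=\lambda(x-v),\qquad v(0)\in X. \tag{1}$$

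We put $g=\gamma\lambda$, so that $w=(1+g)x-gv$. As in [4], the forecast $w$ may have negative entries.

*Filtered Strategies:* A *filter* is a finite dimensional system $\dot\xi=\mathsf A\xi+\mathsf b u$ with scalar input $u$, output $\mathsf c^T\xi+h_0u$, a Hurwitz matrix $\mathsf A$, and static gain one. With $h(s)=\mathsf c^Te^{\mathsf As}\mathsf b$, it defines the operator

$$(Hu)(t)=h_0u(t)+\int_0^\infty h(s)u(t-s)\,ds,\qquad h_0+\int_0^\infty h=1.$$

Passing each entry of $x$ through the filter gives

$$\dot z=\nabla\Phi(w),\qquad w=Hx+r. \tag{2}$$

Here $z$ and $x$ are extended as constants to $t<0$, and $r$ is an exponentially decaying transient. Initial filter states satisfy $\sum_a\xi^i_a=-\mathsf A^{-1}\mathsf b$, so that the entries of each $w^i$ sum to one. Model (1) is the case $h_0=1+g$, $h(s)=-g\lambda e^{-\lambda s}$.

We call the filter *convex* if

$$h_0\ge0\quad\text{and}\quad h''(s)\ge 0\ \text{ for all } s>0.$$

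Since $h$ decays, this implies $h\ge0$. The *lead* of a filter is $\ell=-\int_0^\infty sh(s)\,ds$, so that $(Hu)(t)=u(t+\ell)$ for affine $u$. Derivative action has lead $\gamma$.

*Anticipated Rewards:* Players may instead extrapolate their reward vectors:

$$\dot z=\nabla\Phi(x)+\gamma\dot u,\qquad \dot u=\lambda(\nabla\Phi(x)-u). \tag{3}$$

Later work often states anticipatory replicator dynamics in this form, e.g., [17]. If $\Phi$ has degree at most two, the substitution $u=\nabla\Phi(v)$ turns (1) into (3). We will see that the two models differ qualitatively in degree three.

## III. ANALYSIS: CONDITIONS FOR GLOBAL CONVERGENCE

*Theorem 1:* If the filter is convex, then in every identical interest game and along every interior solution of (2), $x(t)$ converges to a Nash equilibrium.

*Theorem 2:* Let $\gamma,\lambda>0$. In an identical interest game, $x(t)$ converges to a Nash equilibrium along each interior solution of

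- C1: model (3);
- C2: model (1), if $\Phi$ has degree at most two, and in particular if $m=2$;
- C3: model (1), if $w(t)\in X$ for all large $t$.

The hypothesis of C3 holds if $v(0)=x(0)$ and $(\gamma+1/\lambda)L<1$, where $L$ is the largest difference between two entries of a vector $\nabla_i\Phi(x)$ with $x\in X$.

In both theorems, equilibria need not be isolated or interior.

*Preliminary Estimates:* In all of these models, $\dot z$ is bounded and Lipschitz on $[0,\infty)$. Constants $C$ may depend on the trajectory. Fix $\mu>0$ such that all kernels and transients below, and their derivatives, are $O(e^{-2\mu t})$.

Let $y=\sqrt x$ entrywise, and let $\|\pi\|_x^2=\sum_i\operatorname{Var}_{x^i}(\pi^i)$. Define

$$\nu=\|\dot z\|_x=2|\dot y|,\qquad N(t)^2=\nu(t)^2+\int_0^\infty e^{-\mu s}\nu(t-s)^2ds+e^{-\mu t}.$$

Note that $\langle\dot z,\dot x\rangle=\nu^2$. The function $I=N^2-\nu^2$ satisfies $\dot I=\nu^2-\mu I$, so

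$$\int_t^TN^2\le C\Big(\int_t^T\nu^2+N(t)^2\Big). \tag{4}$$

Put $d_s=|y(t)-y(t-s)|$. Since $d_s^2\le s\int_{t-s}^t\nu^2$,

$$\int_0^\infty(1+s)^2e^{-2\mu s}d_s^2\,ds\le CN(t)^2. \tag{5}$$

Let $D(x\|x')=\sum_a x_a\log(x_a/x'_a)$, where the sum runs over the actions of all players. For $x=x(t)$ and $x'=x(t-s)$,

$$d_s^2\le D(x'\|x),\qquad D(x'\|x)+D(x\|x')+\|z(t)-z(t-s)\|_x^2\le C(1+s)^2d_s^2. \tag{6}$$

The first inequality is the standard comparison with Hellinger distance. For the second, let $l_a=|\log(x_a/x_a')|\le Cs$. Each term on the left is at most $\sum_a\max(x_a,x'_a)l_a^2$. Now use $|\sqrt{x_a}-\sqrt{x'_a}|=\max(x_a,x_a')^{1/2}(1-e^{-l_a/2})$ and $1-e^{-l/2}\ge l/(2+l)$.

For any filter, convex or not, solutions of (2) satisfy

$$\dot w=h_0\dot x-\int_0^\infty h'(s)\big(x(t)-x(t-s)\big)ds+\dot r. \tag{7}$$

They also satisfy

$$|w-x|+|\dot w|+\|\nabla\Phi(x)\|_x\le CN,\qquad |\Phi(w)-\Phi(x)|\le CN^2. \tag{8}$$

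The first bound follows from (5), (7), and $\|\nabla\Phi(x)\|_x\le\nu+C|w-x|$. For the second, write $\Phi(w)-\Phi(x)=\langle\dot z,w-x\rangle+O(N^2)$. Center each $\dot z^i$ at its $x^i$-mean and expand $x'-x=2y(y'-y)+(y'-y)^2$ entrywise. This gives $|\langle\dot z,x'-x\rangle|\le2\nu d_s+Cd_s^2$, and (5) applies.

*Lemma 1:* Suppose that $\|\nabla\Phi(x)\|_x\le CN$, and that a nondecreasing function $V(t)$ satisfies

$$|V-\Phi(x)|\le CN^2,\qquad \int_t^\infty\nu^2\le C\big(V(\infty)-V(t)+N(t)^2\big). \tag{9}$$

Then $x(t)$ converges to a Nash equilibrium.

*Proof:* The function $V$ is bounded, so $\nu^2$ is integrable. It is also uniformly continuous. Hence $N\to0$ and $\Phi(x)\to V(\infty)$.

The function $y\mapsto\Phi(y^2)$ is analytic on a product of spheres, and its gradient has norm $2\|\nabla\Phi(x)\|_x$. The Łojasiewicz inequality [10] and compactness give $\alpha\in(\frac12,1)$ such that

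$$|\Phi(x)-V(\infty)|^\alpha\le C\|\nabla\Phi(x)\|_x$$

whenever the left side is small. By (4) and (9), $J(t)=\int_t^\infty N^2$ satisfies $J^\alpha\le CN$ for large $t$. Therefore

$$-\tfrac{d}{dt}J^{1-\alpha}=(1-\alpha)N^2J^{-\alpha}\ge N/C.$$

Thus $|\dot y|$ is integrable, and $x(t)$ has a limit $x^*$. In each model it follows that $\dot z\to\nabla\Phi(x^*)$. Every action that is not a best response to $x^*$ then has probability tending to zero. ∎

*Proof of Theorem 1:* Define

$$V(t)=\Phi(w(t))+\int_{-\infty}^th'(t-\tau)D\big(x(\tau)\|x(t)\big)d\tau+\int_t^\infty\langle\dot z,\dot r\rangle .$$

We have $\frac d{dt}\Phi(w)=\langle\dot z,\dot w\rangle$ and $\partial_tD(x(\tau)\|x(t))=\langle\dot z(t),x(t)-x(\tau)\rangle$. By (7),

$$\dot V=h_0\nu^2+\int_0^\infty h''(s)D\big(x(t-s)\|x(t)\big)ds\ge0. \tag{10}$$

The first part of (9) follows from (5), (6), and (8). If $h_0>0$, the second part follows from (10).

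Suppose $h_0=0$. Then $h''$ is analytic, nonnegative, and not identically zero. By (8), $|\ddot y|\le CN$. For $0<s\le\epsilon$, Taylor's formula and (6) give

$$s^2\nu(\tau)^2\le CD\big(x(\tau)\|x(\tau+s)\big)+Cs^2\epsilon\int_\tau^{\tau+\epsilon}N^2 .$$

Multiply by $h''(s)$, integrate over $s\in[0,\epsilon]$ and $\tau\in[t,T]$, and divide by $\int_0^\epsilon s^2h''>0$. The result is

$$\int_t^T\nu^2\le C_\epsilon\big(V(\infty)-V(t)\big)+C\epsilon^2\int_t^{T+\epsilon}N^2 .$$

For small $\epsilon$, (4) bounds the last term by $\frac12\int_t^{T+\epsilon}\nu^2+N(t)^2$. Since $\nu$ is bounded, $\nu^2$ is integrable. Letting $T\to\infty$ gives (9), and Lemma 1 applies. ∎

*Proof of Theorem 2:* For C1, put $\beta=\lambda/(1+g)$. Model (3) gives $(1+g)\nabla\Phi(x)=\dot z+gu$ and $\dot u=\beta(\dot z-u)$. Solving for $u$ and integrating by parts,

$$\nabla\Phi(x)=\frac{\dot z}{1+g}+\int_0^\infty k(s)\big(z(t)-z(t-s)\big)ds+r,\qquad k(s)=\frac{g\beta^2e^{-\beta s}}{1+g},$$

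where $r=O(e^{-\beta t})$. By (5) and (6), $\|\nabla\Phi(x)\|_x\le CN$.

We now reverse the arguments of the relative entropy:

$$V(t)=\Phi(x(t))-\int_{-\infty}^tk(t-\tau)D\big(x(t)\|x(\tau)\big)d\tau+\int_t^\infty\langle r,\dot x\rangle .$$

Since $\partial_tD(x(t)\|x(\tau))=\langle z(t)-z(\tau),\dot x(t)\rangle$,

$$\dot V=\frac{\nu^2}{1+g}+\beta\int_0^\infty k(s)D\big(x(t)\|x(t-s)\big)ds .$$

Together with (5) and (6), this gives (9). Hence C1 holds, and C2 is a special case.

For C3, move the time origin so that $v(0)$ is interior and $w(t)\in X$ for $t\ge0$. Put $\rho_a=x_a/v_a$ and $\chi^2=\sum_av_a(\rho_a-1)^2$. Direct differentiation gives

$$\tfrac d{dt}D(v\|x)=\langle\dot z,x-v\rangle-\lambda\sum_av_a(\rho_a-1)\log\rho_a,$$

$$\tfrac d{dt}D(x\|v)=\sum_a\dot x_a\log\rho_a-\lambda\chi^2\le\nu\chi-\lambda\chi^2 .$$

The last step uses Cauchy–Schwarz and $\rho\log^2\rho\le(\rho-1)^2$.

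The condition $w_a\ge0$ means $\rho_a\ge g/(1+g)$. Since $\log\rho/(\rho-1)$ is decreasing,

$$g\sum_av_a(\rho_a-1)\log\rho_a\le(1+g)\vartheta\chi^2,\qquad\vartheta=g\log(1+1/g)<1 .$$

Therefore $V=\Phi(w)+g\lambda D(v\|x)-2(1+g)\lambda D(x\|v)$ satisfies

$$\dot V\ge(1+g)\big[(\nu-\lambda\chi)^2+(1-\vartheta)\lambda^2\chi^2\big]\ge\nu^2/C .$$

The vector $v(t)$ is an exponentially weighted mixture of $v(0)$ and past values of $x$. Convexity of $D$, with (5) and (6), bounds both divergences by $CN^2+C(1+t)e^{-\lambda t}\le CN^2$. By (8), Lemma 1 applies.

Finally, suppose $v(0)=x(0)$ and $L<\lambda/(1+g)$. At a first time when some $w_a$ vanishes, $\rho_a$ reaches $g/(1+g)$ from above. But at that time

$$\dot\rho_a/\rho_a=\dot x_a/x_a+\lambda(1-\rho_a)\ge-L+\lambda/(1+g)>0,$$

which is impossible. ∎

## IV. A THREE-PLAYER COUNTEREXAMPLE

In this section and the next, each player has two actions. We use scalar coordinates $x_i=\sigma(z_i)$, where $\sigma(z)=1/(1+e^{-z})$ and $\dot z_i=\partial_i\Phi(w)$.

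*Theorem 3:* For every $\gamma,\lambda>0$, there are $K>0$ and $b,c\in\mathbb R$ such that (1) has a nonconstant interior periodic orbit in the game

$$\Phi=K\big[-x_1x_2x_3+b(x_1x_2+x_2x_3+x_3x_1)+c(x_1+x_2+x_3)\big].$$

By C2, no smaller game has such an orbit. By C1, the orbit disappears if the same players use the same gains to forecast rewards.

*Proof:* Rescale time so that $\lambda=1$. Let $\tau=\log2$, let $P$ be large, and put $\rho=e^{-P}$. The players will take turns, with $z_i(t)=KZ(t-(i-1)P)$ for a function $Z$ of period $3P$.

Given a $3P$-periodic function $x$ with values in $[0,1]$, let $w=Hx$, $w_2(t)=w(t-P)$, and $w_3(t)=w(t-2P)$. Define

$$Z[x](t)=\int_0^t\big(-w_2w_3+b(w_2+w_3)+c\big),$$

where $b,c$ solve the linear equations $Z[x](\tau)=Z[x](3P)=0$. These will be nonsingular for the functions $x$ that we use. By symmetry, it suffices to find a nonconstant solution of $Z=Z[\sigma(KZ)]$.

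*Step 1: Rectangular pulses.* Let $x_0$ be the periodic indicator of $[0,\tau]$, and let $Z_0=Z[x_0]$. We claim that, for large $P$, $Z_0$ is positive on $(0,\tau)$, negative on $(\tau,3P)$, and has simple zeros.

The response of the filter to a single pulse is

$$W(t)=1+ge^{-t}\quad(0<t<\tau),\qquad W(t)=-ge^{-t}\quad(t>\tau).$$

On $(0,3P)$ we have $w=W-g(\kappa-1)e^{-t}$, where $\kappa=1/(1-\rho^3)$. In particular,

$$w_2=-g\kappa\rho^2e^{-t},\qquad w_3=-g\kappa\rho e^{-t}\qquad\text{on }(\tau-P,P). \tag{11}$$

Since $\int_0^\infty We^{-t}dt=(2+g)/4$, the equations for $b,c$ read

$$\tau c=O(\rho)\,b+O(\rho^3),\qquad 2\tau b+3Pc=-\tfrac14g(2+g)\rho+O(\rho^2).$$

They are nonsingular for large $P$, and

$$b=-(\beta+o(1))\rho,\qquad c=O(\rho^2),\qquad\beta=\frac{g(2+g)}{8\tau}.$$

On the interval in (11),

$$\ddot Z_0=g\kappa\rho e^{-t}\big[b(1+\rho)+2g\kappa\rho^2e^{-t}\big].$$

The bracket is decreasing in $t$ and negative at $t=-1$. So there is $t_0\in[\tau-P,-1]$ such that $Z_0$ is convex on $[\tau-P,t_0]$ and strictly concave on $[t_0,P]$. This proves the claim on $[t_0,P]$. By convexity and periodicity, it remains only to show that $Z_0<0$ on $[P,2P+\tau]$.

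We have $Z_0(P)<0$ and $Z_0(P)=O(P\rho^2)$. For $0<t<\tau$,

$$\dot Z_0(P+t)/\rho=-\beta W(t)+o(1)<0.$$

Uniformly for $\tau\le t\le P$,

$$Z_0(P+t)/\rho=-\beta\int_0^tW+o(1)=-\beta(\tau+ge^{-t})+o(1)<0 .$$

Finally, uniformly for $0\le t\le\tau$,

$$Z_0(2P+t)/\rho\ \to\ -\beta\tau+\int_0^tW(s)(ge^{-s}-\beta)\,ds .$$

With $a=1-e^{-t}\in[0,\frac12]$, this limit equals

$$g\Big[a-\frac{\tau+t}{4\tau}\Big]+g^2\Big[a-\frac{a^2}2-\frac{\tau+t+2a}{8\tau}\Big]-\frac{g^3a}{8\tau}.$$

The first bracket increases in $t$ and vanishes at $t=\tau$. Since $t\ge a$ and $\tau<\frac34$, the second bracket is at most $-\frac12(a-\frac12)^2$, with strict inequality if $a>0$. The limit is therefore negative on $[0,\tau]$, which proves the claim. Fix such a $P$.

*Step 2: Smoothing.* Let $\mathcal C$ be the closed convex set of continuous $3P$-periodic functions satisfying $|Z-Z_0|\le|Z_0|/2$ pointwise. For $Z\in\mathcal C$, the function $x=\sigma(KZ)$ satisfies $|x-x_0|\le e^{-K|Z_0|/2}$.

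Let $K\to\infty$. The following limits are uniform over $\mathcal C$. First, $Hx\to Hx_0$ boundedly, in $L^1$, and uniformly away from the switching times. Hence $b,c$ converge, and $Z[x]\to Z_0$ uniformly. The derivatives also converge uniformly near $0$ and $\tau$, because the other two players do not switch there.

Since $Z[x]$ vanishes at these two simple zeros of $Z_0$, we get $Z[x]\in\mathcal C$ for large $K$. The map $Z\mapsto Z[\sigma(KZ)]$ is then a continuous map of $\mathcal C$ into itself with uniformly Lipschitz image. Schauder's theorem provides a fixed point, and every element of $\mathcal C$ is nonconstant. ∎

## V. COUNTEREXAMPLES WITH STABLE CYCLES

Theorem 3 makes no claim about stability. With more players, the cycle can be made attracting, for every filter not covered by Theorem 1.

*Theorem 4:* If the filter is not convex, there is an identical interest game, with finitely many players and two actions each, in which (2) has an exponentially stable interior limit cycle. The cycle persists under all sufficiently small perturbations of the rewards.

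*Corollary 1:* Interior solutions of (2) converge in all identical interest games if and only if the filter is convex.

A convex filter other than the identity has negative lead. Theorem 4 therefore covers every filter that looks ahead, including (1) for all $\gamma,\lambda>0$. Passivity does not help, since the transfer function $1+gs/(s+\lambda)$ has real part at least one on the imaginary axis. The theorem also covers some plain averages, for which $w$ stays in $X$ along the cycle. One exponential smoother, $h(s)=e^{-s}$, always converges, whereas two in series, $h(s)=se^{-s}$, can cycle.

The proof first builds a stable cycle for a smooth potential on $\mathbb R^4$. That potential is not a game, since it is not affine in each variable. We then replace each variable by many players and stabilize their disagreements with an oscillating interaction, in the spirit of vibrational control [13].

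Fix a nonconvex filter, and note that $h\not\equiv0$. A *profile* is a function $\zeta\in C_c^\infty(\mathbb R)$. Its *work* is

$$\mathcal W(\zeta)=\int\dot\zeta\,\tfrac d{dt}H\sigma(\zeta)\,dt=-\int\ddot\zeta\,H\sigma(\zeta)\,dt .$$

This is the contribution to the change in $\Phi(w)$ made by a coordinate that follows $\zeta$.

*Lemma 2:* The work takes both signs.

*Proof:* Let $\zeta_0\neq0$ be a profile and put $E=\int\sigma'(\zeta_0)\dot\zeta_0^2>0$. As $\epsilon\to0$,

$$\epsilon^{-1}\mathcal W(\zeta_0(\epsilon\,\cdot))\to E,\qquad \epsilon\,\mathcal W(\zeta_0(\cdot/\epsilon))\to h_0E .$$

This gives positive work, and also negative work if $h_0<0$.

Otherwise, $h''$ is negative somewhere. Choose compact intervals $I,J$ of positive length such that $J-I\subset(0,\infty)$ and $h''<0$ on $J-I$. Let $\psi\ge0$ be smooth, and positive exactly on the interior of $J$. By dominated convergence,

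$$\lim_{K\to\infty}K^{-1}\mathcal W(\zeta_0-K\psi)=\int\ddot\psi\,H[\sigma(\zeta_0)1_{J^c}] .$$

Choose profiles $\zeta_0$ with $\sigma(\zeta_0)\to1_I$ almost everywhere. The right side tends to $\int_J\int_I\psi(t)h''(t-u)\,du\,dt<0$. ∎

*Lemma 3:* There are profiles $\zeta_*$ and $q$ such that, with $S=\sigma'(\zeta_*)$, $U=HS$, and $f(t)=\int_{-\infty}^tqU$,

$$\int qU=0,\qquad\int q\,H[Sf]<0. \tag{12}$$

*Proof:* Suppose first that $h_0\ge0$ and $h\ge0$, so that $\ell<0$. Take $\zeta_*=0$, $f=f_0(\epsilon\,\cdot)$ for a nonzero profile $f_0$, and $q=4\dot f$. The second integral in (12) is

$$\int\dot f\,Hf=\ell\epsilon\int\dot f_0^2+O(\epsilon^2),$$

which is negative for small $\epsilon$.

Otherwise, $H1_I$ is negative somewhere for some compact interval $I$. Choose $\zeta_*$ so that $S$ approximates $\frac141_I$ well enough to make $U$ negative somewhere. Before the support of $\zeta_*$ we have $U=\frac14$, so $U(t_*)=0$ for some $t_*$. Since $h$ is analytic and nonzero, there is a profile $f_0$, supported before $\zeta_*$, with $H[Sf_0](t_*)\ne0$.

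Let $\psi_\epsilon$ be a smooth approximate point mass at $t_*$, and fix a profile $q_1$ with $\int q_1U=1$. Set

$$q=4\dot f_0+k\Big(\psi_\epsilon-q_1\int\psi_\epsilon U\Big).$$

Then $\int qU=0$. Because $U(t_*)=0$, we have $f\to f_0$ uniformly as $\epsilon\to0$. The second integral in (12) tends to

$$4\int\dot f_0H[Sf_0]+kH[Sf_0](t_*),$$

which is negative for a suitable $k\in\mathbb R$. ∎

By causality, (12) is unaffected by changes to $\zeta_*$ after the support of $q$.

*Proof of Theorem 4:*

*Step 1: A loop with zero work.* Let an angle $\theta$ evolve by

$$\dot\theta=\Omega_\delta(\theta)=\epsilon(\delta+1-\cos\theta),\qquad0\le\delta\le1,$$

with flow $\varphi^\delta_t$. On smooth functions of $\theta$, the filter acts by

$$H_\delta u=h_0u+\int_0^\infty h(s)\,u\circ\varphi^\delta_{-s}\,ds .$$

We have $|\partial_\theta\varphi^\delta_{-s}|\le e^{\epsilon s}$. So for small $\epsilon$, the function $H_\delta u$ and its $\theta$-derivative are jointly continuous in $(\theta,\delta)$. Moreover, $H_\delta u\to u$ in $C^1$ as $\epsilon\to0$, uniformly in $\delta$. Fix $\epsilon$ so small that $(H_\delta\sigma(\cos\theta),H_\delta\sigma(\sin\theta))$ embeds the circle for every $\delta$.

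The map $t\mapsto\varphi_t^0(\pi)$ identifies $\mathbb R$ with $(0,2\pi)$. It turns a profile $\zeta$ into a smooth function of $\theta$ that vanishes near $\theta=0$. Set

$$z(\theta)=(\cos\theta,\sin\theta,\zeta,\zeta),\qquad x=\sigma(z),\qquad w=H_\delta x,\qquad p=\Omega_\delta z',$$

where primes denote $\theta$-derivatives. Then $w$ is an embedded loop in $\mathbb R^4$, and $p=\dot z$. At $\delta=0$, the total work $\oint\langle p,w'\rangle d\theta$ equals $c_0+2\mathcal W(\zeta)$, with $c_0$ independent of $\zeta$.

The work of a sum of profiles tends to the sum of their works as their supports move apart. Append widely separated copies of the profiles of Lemma 2 to $\zeta_*$, after the support of $q$. This gives profiles $\zeta_\pm$ with $\pm(c_0+2\mathcal W(\zeta_\pm))>0$. Use disjoint intervals for the two sets of copies, so that the segment $[\zeta_-,\zeta_+]$ does not contain zero.

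By continuity, for each small $\delta>0$ some $\zeta$ in this segment satisfies

$$\oint\langle p,w'\rangle\,d\theta=0. \tag{13}$$

The estimates below are uniform over the segment.

*Step 2: A potential that makes the loop stable.* For $\delta>0$ the loop is smooth, since it is the filtered image of a smooth periodic function of time. By (13), there is a periodic function $\phi$ with $\phi'=\langle p,w'\rangle$. In a tubular neighborhood of the loop, define

$$F(w(\theta)+u)=\phi(\theta)+\langle p(\theta),u\rangle-\tfrac\kappa2|u|^2,\qquad u\perp w'(\theta),$$

with $\kappa>0$, and extend $F$ smoothly to $\mathbb R^4$. Then $\nabla F(w)=p$, so the loop is a periodic orbit of (2) with $F$ in place of $\Phi$.

Its variational equation, with filter states understood, is

$$\dot\eta=Q(t)\,H[S\eta],\qquad S=\operatorname{diag}(\sigma'(z_i)), \tag{14}$$

where $Q=\nabla^2F(w)$. This symmetric matrix is determined by $Qw'=p'$ and by its quadratic form $-\kappa|u|^2$ on $w'^\perp$. The state matrix of (14) is therefore continuous in $(\theta,\delta,\zeta)$, including at $\delta=0$.

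At $\theta=\delta=0$, we have $p'=0$ and $w'=x'=(0,\frac14,0,0)$. Hence $Q=-\kappa\operatorname{diag}(1,0,1,1)$, and (14) splits into four scalar feedback loops. In the three with nonzero gain, the integrator eigenvalue is $-\kappa S_i+O(\kappa^2)$. Fix $\kappa$ small. The state matrix at this point then has a simple zero eigenvalue, and all its other eigenvalues have negative real part.

We now use contraction of areas, as in [14]. All sums of two of these eigenvalues have negative real part. By a quadratic Lyapunov function, the second exterior power of (14) contracts at a fixed exponential rate while $\theta$ is in a fixed neighborhood of $0$ and $\delta$ is small. As $\delta\to0$, the time per period inside this neighborhood tends to infinity. The time outside it and the coefficients remain bounded. Thus the second exterior power of the monodromy matrix tends to zero.

One Floquet multiplier equals one, and its product with any other is an eigenvalue of this exterior power. So, for small $\delta$, all other multipliers lie inside the unit circle.

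*Step 3: A stabilizing interaction with zero diagonal.* We construct a continuous periodic symmetric matrix $B(t)$, with zero diagonal, such that (14) is exponentially stable when $Q$ is replaced by $B$.

Put $U_i=HS_i$ and $U=\operatorname{diag}(U_i)$, and let a bar denote the average over a period. Take $\theta(0)=\pi$. As $\delta\to0$, the functions $S_3=S_4$ converge locally uniformly to $\sigma'(\zeta_*)$ at all times up to the end of the support of $q$. Fix $\delta$ small. By (12) and dominated convergence, we can correct $q$ slightly, extend it periodically, and rescale it so that

$$\overline{qU_3}=0,\qquad\overline{q\,H[S_3f]}=-1,\qquad\dot f=qU_3 .$$

The first identity makes the second independent of the constant in $f$. We take $f(0)=0$.

For $j=1,2$, the functions $U_j$ and $U_3$ are linearly independent. Indeed, both have positive mean. If $U_3=kU_j$, then $S_3-kS_j$ is a trigonometric polynomial in $t$, because the transfer function has finitely many zeros. Since $S_j$ is analytic, $S_3$ would be analytic. But $S_3$ is constant on an interval without being constant.

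We can therefore choose continuous periodic functions $a_j$ with $\overline{a_jU_3}=1$ and $\overline{a_jU_j}=-1$. With $E_{ij}$ the matrix units, let

$$B=\alpha B_1+\alpha^2B_2,\qquad B_1=q(E_{34}+E_{43}),\qquad B_2=a_1(E_{13}+E_{31})+a_2(E_{24}+E_{42}).$$

At $\alpha=0$, the multiplier one is semisimple, and its eigenspace is a graph over $\eta\in\mathbb R^4$. The remaining multipliers belong to the filters and are stable. For small $\alpha$, solutions in the perturbed spectral subspace have the form $\eta(t)=Y(t)e^{Rt}\eta(0)$. Here $Y$ is periodic, $Y(0)=I$, and

$$Y=I+\alpha Y_1+\alpha^2Y_2+\cdots,\qquad R=\alpha R_1+\alpha^2R_2+\cdots$$

are analytic in $\alpha$. These solutions grow more slowly in backward time than the filter decays, so their filter outputs are given by convolution over the whole past.

Substitution in (14) gives $\dot Y_1+R_1=B_1U$. Hence $R_1=0$ and $Y_1=f(E_{34}+E_{43})$. At the next order,

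$$\dot Y_2+R_2=B_1H[SY_1]+B_2U .$$

Averaging shows that $R_2$ consists of the block

$$\begin{pmatrix}0&1\\-1&-1\end{pmatrix}$$

on each of the coordinate pairs $(1,3)$ and $(2,4)$. This block is Hurwitz, so a small $\alpha\neq0$ gives the required $B$.

*Step 4: A finite game.* Since the loop is embedded, we may write $B(t)=B(w(t))$ for a continuous symmetric matrix function on $\mathbb R^4$ with zero diagonal. On a large ball, approximate $F$ in $C^2$ and $B$ in $C^0$ by polynomials, keeping $B$ symmetric with zero diagonal. The cycle persists, as do the stability properties of Steps 2 and 3. We keep the same notation.

For a polynomial $G$ on $\mathbb R^4$ of degree at most $n$, let $G^{[n]}(w^1,\dots,w^n)$ be its polarization. This is the unique symmetric function that is affine in each vector $w^k$ and satisfies $G^{[n]}(w,\dots,w)=G(w)$. Put

$$G_u(w)=\tfrac12(u-w)^TB(w)(u-w),$$

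and for large $n$ define

$$\Phi(w^1,\dots,w^n)=nF^{[n]}(w^1,\dots,w^n)+\sum_{k=1}^nG_{w^k}^{[n-1]}\big((w^l)_{l\ne k}\big).$$

Because $B$ has zero diagonal, $\Phi$ is affine in each of its $4n$ scalar variables. It is therefore the common reward of a game with $4n$ players and two actions each.

The function $\Phi$ is symmetric in the $n$ groups, and $\Phi(w,\dots,w)=nF(w)$. Hence $\nabla_{w^k}\Phi=\nabla F(w)$ when all groups agree. The cycle, copied in every group, is thus a periodic orbit of the game.

Along this orbit, the diagonal blocks of $\nabla^2\Phi$ equal $B(w)$. By symmetry, all other blocks equal a single matrix $M$, and $B+(n-1)M=\nabla^2F$. The variational equation splits accordingly. Perturbations common to all groups obey (14) with $Q=\nabla^2F$. Perturbations that sum to zero over the groups obey $n-1$ copies of (14) with

$$Q=B-M=B-\frac{\nabla^2F-B}{n-1}.$$

By Step 2, the first system has a simple multiplier one and all others inside the unit circle. By Step 3, the remaining systems are exponentially stable for large $n$. The cycle is therefore exponentially stable. Being hyperbolic, it persists under small changes in the rewards. ∎

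## VI. SINGLE POPULATION DYNAMICS

The single population model of [4] is

$$\dot x_a=x_a\big((Aw)_a-x^TAw\big),\qquad w=x+\gamma\dot v,\qquad\dot v=\lambda(x-v). \tag{15}$$

For symmetric $A$ and $\gamma=0$, this is the selection equation of population genetics. Losert and Akin [11] proved that its trajectories converge. Their conclusion survives any amount of anticipation.

*Theorem 5:* Let $A=A^T$ and $\gamma,\lambda>0$. Along every interior solution of (15), $x(t)$ converges to a symmetric Nash equilibrium. The same holds if $w$ is instead the output of a convex filter.

*Proof:* Section III used only that $\Phi$ is a polynomial. Apply the proofs of C2 and Theorem 1 with $m=1$ and $\Phi(x)=\frac12x^TAx$. ∎

## VII. CONCLUDING REMARKS

Anticipation can stabilize equilibria in competitive games, but it can also destroy convergence when interests coincide. For derivative action, this requires that three or more players interact jointly, that they forecast strategies rather than rewards, and that the forecasts leave the simplex. When these are permitted, cycles occur for all positive gains. Among stable linear filters of strategies with unit static gain, only convex averages of the past converge in every identical interest game.

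The games constructed here depend on the filter, and the proof of Theorem 4 gives no explicit bound on the number of players. Three players are necessary and sufficient for derivative action to have a periodic orbit. We have not determined whether three suffice for an attracting one.

## VIII. REFERENCES

[1] H. Abdelraouf, V. Gupta, and J.S. Shamma. Convergence of payoff-based higher-order replicator dynamics in contractive games. arXiv:2603.18219, 2026.

[2] H. Abdelraouf, V. Gupta, and J.S. Shamma. Stabilization limits of payoff-based higher-order replicator dynamics. arXiv:2608.15308, 2026.

[3] I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm. On last-iterate convergence beyond zero-sum games. In *International Conference on Machine Learning*, 2022.

[4] G. Arslan and J.S. Shamma. Anticipatory learning in general evolutionary games. In *45th IEEE Conference on Decision and Control*, pages 6289–6294, 2006.

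[5] M.J. Fox and J.S. Shamma. Population games, stable games, and passivity. *Games*, **4**(4):561–583, 2013.

[6] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[7] T. Jeng and N.C. Martins. Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov. arXiv:2610.04086, 2026.

[8] A. Kharitenko and C.W. Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. *IEEE Transactions on Automatic Control*, 2024.

[9] J.J. Levin and J.A. Nohel. On a nonlinear delay equation. *Journal of Mathematical Analysis and Applications*, **8**:31–44, 1964.

[10] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, Paris, 1963.

[11] V. Losert and E. Akin. Dynamics of games and genes: Discrete versus continuous time. *Journal of Mathematical Biology*, **17**:241–251, 1983.

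[12] N.C. Martins, J. Certório, and M.S. Hankins. Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning. *IEEE Transactions on Automatic Control*, 2025.

[13] S.M. Meerkov. Principle of vibrational control: Theory and applications. *IEEE Transactions on Automatic Control*, **25**(4):755–762, 1980.

[14] J.S. Muldowney. Compound matrices and ordinary differential equations. *Rocky Mountain Journal of Mathematics*, **20**(4):857–872, 1990.

[15] S. Park, N.C. Martins, and J.S. Shamma. Payoff dynamics model and evolutionary dynamics model: Feedback and convergence to equilibria. arXiv:1903.02018, 2019.

[16] J.S. Shamma and G. Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Transactions on Automatic Control*, **50**(3):312–327, 2005.

[17] S.A. Toonsi and J.S. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.

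[18] J.C. Willems and R.W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, **13**(5):539–549, 1968.

[19] H. Yassine. Stability of global bounded solutions to a nonautonomous nonlinear second order integro-differential equation. *Zeitschrift für Analysis und ihre Anwendungen*, **37**:83–99, 2018.

[20] G. Zames and P.L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, **6**(1):89–108, 1968.
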